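# WHEN SHARING HELPS: A SHARP SPECTRAL THRESHOLD FOR TRANSFER BETWEEN UNALIGNED GAUSSIAN TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unified multimodal models place shared weights between task-specific stages so that each task can profit from the other's data. However, a private stage lets its task choose its own coordinates, and the tasks must be aligned before anything can be transferred. We determine when this is possible in a two-task model with correlated Gaussian weights, Gaussian estimation noise, a uniformly random relative rotation of each representation space, and no paired examples. View the shared matrices as the edges of a fixed connected graph on the representation spaces. Weight each edge by the squared correlation between the two tasks' estimates, and let $\lambda$ be the largest eigenvalue of this graph. If $\lambda<1$, the second task reduces the total squared error of the first by at most a constant, at any width and for any method. If $\lambda>1$ and the widths grow proportionally, a polynomial-time algorithm partly recovers every rotation and removes a constant fraction of the error of every shared matrix. For $H$ query-key matrices on one residual stream, each with correlation $\rho$, the threshold is $2H\rho^2=1$. Below it, at large width and with one noise level per task, tying the matrices forfeits at least a fraction $1/2-O(H^{-1/2})$ of what the tasks would learn separately, whatever the optimizer.

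## 1 INTRODUCTION

A unified multimodal model trains several tasks through one set of weights. The Hourglass architecture Anonymous (2026) keeps its shallow and deep stages private and shares the query-key maps of a block of intermediate layers. Its ablations show that the outcome depends on where the block lies and how long it is. It also observes interference in the shared weights, which it treats by gradient surgery. The question behind these choices is which sets of shared weights can transfer knowledge at all.

Two lines of work bear on this question. Multitask theory bounds the benefit of a common representation when the tasks have common input coordinates Maurer et al. (2016); Tripuraneni et al. (2021); Cai et al. (2026). Work on unpaired alignment asks whether two given representations can be matched Schnaus et al. (2026); Syrota et al. (2026). A shared block behind private stages faces both problems together. It needs an alignment to pool its noisy estimates, and it has only those estimates to align with.

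We study this circularity in a Gaussian model. Each task knows a noisy version of its own weight matrices, written in its own orthonormal frames. An architecture is described by its *sharing graph*, whose vertices are representation spaces and whose edges are shared matrices. One eigenvalue of this graph decides whether transfer is possible.

The paper makes three contributions, all within this model:

- We prove a sharp threshold at $\lambda=1$ for every fixed connected sharing graph with proportional widths. Below it no estimator gains more than a constant. Above it a polynomial-time estimator gains in proportion to the number of weights. The threshold therefore has no statistical–computational gap.
- We show that tying eight or more query-key matrices on a wide residual stream causes negative transfer below the threshold. The bound holds for every training rule, including gradient surgery. Far above the threshold, tying is nearly optimal for tasks with the same underlying weights.
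- We compute the threshold for several designs, which gives exact criteria for what, where and how much to share.

## 2 Related Work

### 2.1 Shared Representations and Unpaired Alignment

The statistical benefit of a shared feature map was quantified by Maurer et al. (2016) and Tripuraneni et al. (2021). Cai et al. (2026) give sharp rates for estimating a shared subspace. Conneau et al. (2020) found empirically that shared upper layers can align languages without a common vocabulary. Schnaus et al. (2026) align modalities through their geometry, and Syrota et al. (2026) give conditions under which unpaired alignment is identifiable.

These works do not locate the noise level at which alignment and transfer begin. We locate it exactly, as a function of the architecture.

### 2.2 Inference under a Hidden Symmetry

Our problem is the analogue of graph matching with rotations in place of permutations. Second-moment bounds for graph matching appear in Wu et al. (2023), and thresholds given by counting unlabeled trees appear in Mao et al. (2024) and Ganassali et al. (2024). Kunisky et al. (2024) use orthogonal invariants for tensor inference. The series behind our lower bound is known in physics, where its divergence is the Hagedorn transition of a free matrix gauge theory Sundborg (2000); Aharony et al. (2004).

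Our estimator uses the Chebyshev-type traces that diagonalize random-matrix fluctuations Kusalik et al. (2007). Walks of logarithmic length were used for weak recovery by Massoulié (2014) and Hopkins & Steurer (2017). The observation that removing backtracks leaves few diagrams of each genus is from Feldheim & Sodin (2010). To our knowledge, the threshold for alignment and transfer, the estimator that attains it, and the consequences for weight sharing are new.

## 3 Method

### 3.1 The Sharing Graph

**Architecture.** Let $G=(V,E)$ be a finite connected graph, with loops and parallel edges allowed. A vertex $v$ is a space $\mathbb R^{d_v}$. An edge $e$ from $u$ to $v$ is a $d_u\times d_v$ weight matrix with $N_e=d_ud_v$ entries. For example, a query-key product is a bilinear form on the residual stream, so it is a loop. A family $O=(O_v)$ of orthogonal matrices, called *frames*, acts on a family $X=(X_e)$ by

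$$(O\cdot X)_e=O_uX_eO_v^\top .$$

Norms and inner products are Frobenius unless marked otherwise.

**Tasks.** The pairs of corresponding entries of $S^1_e$ and $S^2_e$ are independent pairs of standard normals with correlation $r_e\in(0,1]$. Task 1 has weights $S^1$. Task 2 has weights $O\cdot S^2$, where the $O_v$ are Haar distributed and independent of each other and of everything else. The tasks observe $A$ and $B=O\cdot B^0$, respectively, where

$$A_e=\sqrt{q_{1e}}\,S^1_e+\sqrt{1-q_{1e}}\,Z^1_e,\qquad B^0_e=\sqrt{q_{2e}}\,S^2_e+\sqrt{1-q_{2e}}\,Z^2_e. \tag{1}$$

Here $Z^1,Z^2$ are independent standard Gaussian noise, and $q_{te}\in(0,1)$ is the fraction of the variance that task $t$ explains alone. The parameters $r,q$ are known. By rotation invariance, the roles of the two tasks can be exchanged.

For instance, suppose a task sees the attention logit of each pair of basis vectors $n$ times, with Gaussian noise of variance $\sigma^2$. Its sufficient statistic has the form (1) with $q=n/(n+\sigma^2)$.

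**Sharing Matrix.** Corresponding entries of $A_e$ and $B^0_e$ have correlation $\rho_e=r_e\sqrt{q_{1e}q_{2e}}$. Each edge, including each loop, gives two distinct *darts* $e$ and $\bar e$ of opposite directions. Put $X_{\bar e}=X_e^\top$ and $\rho_{\bar e}=\rho_e$, and define

$$M_{uv}=\sum_{\text{darts }a:\,u\to v}\rho_a^2,\qquad \lambda=\lambda_{\max}(M). \tag{2}$$

For a walk $w=a_1\cdots a_k$, write $\rho_w=\prod_i\rho_{a_i}$. Then $(M^k)_{uv}$ is the sum of $\rho_w^2$ over walks of length $k$ from $u$ to $v$.

### 3.2 Transfer through Closed Walks

The trace of a product along a closed walk does not depend on the frames. Task 2 can therefore pass such traces to task 1 before any alignment is known.

For a dart $a:u\to v$, put $\widehat X_a=(d_ud_v)^{-1/4}X_a$. If $X$ is standard Gaussian, then $\mathbb E\,\widehat X_a\widehat X_{\bar a}=(d_v/d_u)^{1/2}I$. A *backtrack* of a walk is a pair of adjacent darts $a\bar a$. The *reduced product* is

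$$U_w(X)=\sum_{J}(-1)^{|J|}\,\big[\widehat X_{a_1}\cdots\widehat X_{a_k}\big]_J . \tag{3}$$

Here $J$ ranges over sets of disjoint backtracks, and $[\cdot]_J$ replaces each pair in $J$ by the expectation above. For a closed walk of length at least three, the *reduced trace* $t_w(X)$ is defined in the same way from $\operatorname{tr}(\widehat X_{a_1}\cdots\widehat X_{a_k})$, with adjacency understood cyclically. For a walk from $u$ to $v$ we have $U_w(O\cdot X)=O_uU_w(X)O_v^\top$. For a closed walk we have $t_w(O\cdot X)=t_w(X)$.

For an edge $e:u\to v$ and a vertex $v$, define

$$R_e=\frac{N_e^{3/4}}{(M^k)_{uv}}\sum_{\substack{w:u\to v\\|w|=k}}\rho_w\,t_{w\bar e}(B)\,U_w(A),\qquad T_v=\sum_{\substack{w:v\to v\\|w|=k}}\rho_w\,U_w(B)\otimes U_w(A). \tag{4}$$

The matrix $R_e$ estimates $B^0_e$, the observation of task 2 written in the frames of task 1. Put $\tau_e=r_e\sqrt{q_{2e}}\,(1-q_{1e})$.

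> **Algorithm 1** Transfer and Alignment without Paired Data
>
> **Require:** $A$, $B$, parameters with $\lambda>1$, $d=\min_v d_v$, the constant $\kappa$ of Theorem 1
>
> 1. Take an integer $k\in[6\log_\lambda d,\ 6\log_\lambda d+2]$, odd in step 2 and even in step 3.
> 2. For each edge, output $\widetilde S_e=\sqrt{q_{1e}}\,A_e+\dfrac{\tau_e}{\kappa-\rho_e^2}(R_e-\rho_eA_e)$.
> 3. For each vertex, draw a column of $T_v$ with probability proportional to its squared norm. Reshape it to a $d_v\times d_v$ matrix, scale it to norm $\sqrt{d_v}$, and output it as $\widetilde O_v$.

The sums involve at most $(2|E|)^k$ walks, and each reduced product or trace has at most $2^{k+1}$ terms. For a fixed graph and fixed parameters, the number of arithmetic operations is thus polynomial in the widths.

## 4 Results

### 4.1 Setup

Alone, task 1 does best with $\sqrt{q_{1e}}A_e$, whose expected squared error is $(1-q_{1e})N_e$. For estimators that use both $A$ and $B$, define

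$$\operatorname{Gain}_e=(1-q_{1e})N_e-\mathbb E\|\widetilde S_e-S^1_e\|^2,\qquad \operatorname{Align}_v=\frac{\mathbb E\langle\widetilde O_v,O_v\rangle^2}{d_v^2},$$

where $\|\widetilde O_v\|^2=d_v$ is required. If the frames were known, Gaussian regression would give the optimal gain $\tau_e^2N_e/(1-\rho_e^2)$. Constants may depend on $G,r,q$ and on the ratio $\Gamma$ below, but never on the widths.

### 4.2 Main Theorems

**Theorem 1: The Sharing Threshold.** Consider the model of Section 3.1.

(a) Suppose $\lambda<1$. For all widths, the mutual information satisfies $I(A;B)\le |V|\lambda/(1-\lambda)^2$, and all estimators satisfy

$$\sum_e\operatorname{Gain}_e\le C,\qquad \operatorname{Align}_v\le C/d_v .$$

If the estimator also receives side information $\Pi$ that depends on the model only through $O$, then $\sum_e\operatorname{Gain}_e\le C(1+I(O;\Pi))$.

(b) Suppose $\lambda>1$, $d\le d_v\le\Gamma d$ for all $v$, and $d\to\infty$. There are constants $\kappa\ge1$ and $c>0$ such that Algorithm 1 achieves, on every edge and at every vertex,

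$$\operatorname{Gain}_e\ge\Big(\frac{\tau_e^2}{\kappa-\rho_e^2}-o(1)\Big)N_e,\qquad \operatorname{Align}_v\ge c-o(1).$$

This holds for every fixed choice of frames. If $G$ has one vertex, one may take

$$\kappa=\frac{\lambda^2(\lambda+1)}{(\lambda-1)^3},\qquad c=\Big(1-\frac1\lambda\Big)^2 .$$

The best total gain thus jumps from $O(1)$ to $\Theta(d^2)$. On a single residual stream, the guaranteed gain approaches the known-frame optimum as $\lambda$ grows.

Algorithm 1 keeps a separate estimate for each task. Hard sharing instead produces a *tied* pair: an estimate $\widetilde S^1$ of $S^1$ and an estimate $\widetilde S^2=O'\cdot\widetilde S^1$ of $O\cdot S^2$, where the orthogonal frame $O'$ is also learned.

**Theorem 2: The Effect of Tying Weights.** Let $G$ be one vertex of width $d$ with $H$ loops, and let $q_{te}=q_t$. Let $\mathcal K=(q_1+q_2)Hd^2$, the total squared error that the tasks remove by learning separately.

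(a) If $\lambda<1$ and $H\ge8$, the expected total squared error of every tied pair exceeds that of separate learning by at least

$$\Big(\frac12-\frac{\sqrt H+1}{H}\Big)\mathcal K-O(d).$$

(b) If $\lambda>1$ and all $r_e=1$, a tied pair computable in polynomial time has expected total squared error within $(256/\lambda+o(1))\mathcal K$ of the optimum with known frames.

Consider two tasks with the same underlying weights and the same small $q$. Tying many matrices, but fewer than $1/(2q^2)$, loses roughly half or more of what they learn. Tying far more than $1/q^2$ matrices can nearly double it, since known frames raise the explained variance from $q$ to $2q/(1+q)$.

### 4.3 Design Study

Table 1 lists $\lambda$ for several designs. If a sharing graph is disconnected, its components are independent and Theorem 1 applies to each.

Table 1: The eigenvalue $\lambda$ when every shared matrix has correlation $\rho$.

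| Shared matrices | Sharing graph | $\lambda$ |
|---|---|---|
| $H$ query-key products on one stream | one vertex, $H$ loops | $2H\rho^2$ |
| Query and key maps of $H$ heads | star, $H$ double edges | $2\sqrt H\rho^2$ |
| Key and value maps of $H$ heads | star, $2H$ single edges | $\sqrt{2H}\rho^2$ |
| $s$ consecutive layers, no residual stream | path, $s$ edges | $2\cos\frac{\pi}{s+2}\,\rho^2$ |

**What to Share.** The second and third rows share equally many matrices. Queries and keys meet in the same head space, which multiplies $\lambda$ by $\sqrt2$. For $1/(2\sqrt H)<\rho^2<1/\sqrt{2H}$, query-key sharing transfers and key-value sharing does not. Value and output maps also meet in a head space and have the same advantage.

**Where to Share.** In a chain with equal correlations, the longest run of shared layers determines whether any transfer occurs. For a given number of shared layers, one contiguous block has the strictly lowest threshold. An isolated shared layer has $\lambda=\rho^2<1$ and never transfers. If $\rho^2\le1/2$, no block transfers, however long.

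**How Much to Share.** On a residual stream the contributions of the layers add. With uniform parameters the threshold is $H=1/(2r^2q_1q_2)$. Below this size the total gain stays bounded, so transfer does not build up gradually from the first shared layer.

**Effect of Paired Data.** Suppose we also see $p$ pairs $(x,O_vx+\sigma z)$, with independent standard Gaussian vectors $x,z$ and fixed $\sigma>0$. They carry at most $\frac12pd_v\log(1+\sigma^{-2})$ nats about $O$. By Theorem 1(a), a gain of order $d^2$ below the threshold needs $\Omega(d)$ pairs.

## 5 Conclusion

In a Gaussian model of two unaligned tasks, the spectral radius of the sharing graph decides whether sharing can help. The case $\lambda=1$ and the optimal gain above the threshold remain open. The lower bounds need uniformly random frames. Coordinatewise activations, rotary embeddings, a common initialization or abundant paired data all restrict the frames, and Hourglass has these features. Our theorems therefore do not predict its benchmark scores. They also do not show that gradient descent attains the threshold.

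## APPENDIX

## A ANALYSIS BELOW THE THRESHOLD

**Definitions.** Let $P$ be the law of $(A,B)$, let $Q$ be the law of two independent standard Gaussian families, and let $L=dP/dQ$. The law $Q$ is the product of the marginals of $P$. Put $\Phi(x)=|V|x/(1-x)^2$ and $\zeta_e=S^1_e-\sqrt{q_{1e}}A_e$. The residual $\zeta$ is independent of $A$. Its entries on $e$ have variance $1-q_{1e}$ and covariance $\tau_e$ with those of $B^0_e$.

**Assumption.** In this section $\lambda<1$.

**Lemma 1: Counting Invariants.** $I(A;B)\le\log\mathbb E_QL^2\le\Phi(\lambda)$.

*Proof.* The first inequality is Jensen's, since $I(A;B)=\mathbb E_P\log L$ and $\mathbb E_PL=\mathbb E_QL^2$.

For $n\in\mathbb N^E$, let $\mathcal H_n$ be the span of the Hermite polynomials of degree $n_e$ in the entries of each $X_e$. Let $K_n$ be the kernel of the orthogonal projection onto $\mathcal H_n$, and write $\rho^n=\prod_e\rho_e^{n_e}$. By Mehler's formula, the density of $(A,B^0)$ with respect to $Q$ is $\sum_n\rho^nK_n$, with convergence in $L^2(Q)$.

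The frames act orthogonally on each $\mathcal H_n$. Averaging over $O$ therefore replaces $K_n$ by the kernel of the projection onto the invariant subspace $\mathcal H_n^{\rm inv}$. These kernels are mutually orthogonal, and the squared norm of a projection kernel is its rank. Hence

$$\mathbb E_QL^2=\sum_n\rho^{2n}\dim\mathcal H_n^{\rm inv}. \tag{5}$$

Taking leading terms identifies $\mathcal H_n^{\rm inv}$ with the invariant homogeneous polynomials of multidegree $n$. The first fundamental theorem for the orthogonal group states that invariant tensors are spanned by pairings of indices Weyl (1939); Procesi (1976). Applied at each vertex, it shows that invariant polynomials are spanned by products of traces along closed walks. Thus (5) is at most $\prod_w(1-\rho_w^2)^{-1}$, where $w$ ranges over closed walks of positive length.

Every entry of $M$ is at most $\lambda$, so $\rho_w^2\le\lambda$. Therefore

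$$\log\mathbb E_QL^2\le\sum_w\frac{\rho_w^2}{1-\rho_w^2}\le\frac1{1-\lambda}\sum_{\ell\ge1}\operatorname{tr}M^\ell\le\Phi(\lambda).\qquad\square$$

**Lemma 2: Upper Bound for the Gain.** Choose $\delta>0$ with $(1+\delta)\lambda<1$ and $(1+\delta)q_{1e}<1$ for all $e$. Every estimator based on $\mathcal D=(A,B,\Pi)$ satisfies

$$\sum_e\frac{q_{1e}}{(1-q_{1e})^2}\operatorname{Gain}_e\le\frac2\delta\Big(\Phi((1+\delta)\lambda)+I(O;\Pi)\Big).$$

*Proof.* It suffices to treat the posterior mean, whose gain is $\mathbb E\|\mathbb E[\zeta_e\mid\mathcal D]\|^2$.

Let $A^+$ be an observation of $S^1$ as in (1) with $q^+_e=(1+\delta)q_{1e}$. Realize $A$ as $tA^++\sqrt{1-t^2}Z'$, where $t=(1+\delta)^{-1/2}$ and $Z'$ is fresh noise. Then $\xi=A^+-tA$ is independent of $A$, with independent entries of variance $1-t^2$. Regressing $\xi$ on $\zeta$ gives

$$\xi_e=\beta_e\zeta_e+\xi'_e,\qquad \beta_e=\frac{\sqrt{q^+_e}\,(1-t^2)}{1-q_{1e}} .$$

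The remainder $\xi'$ is uncorrelated with $(A,S^1)$, so it involves only the noise of task 1. It is therefore independent of $\mathcal D$, and $\mathbb E[\xi_e\mid\mathcal D]=\beta_e\mathbb E[\zeta_e\mid\mathcal D]$.

A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/(2\sigma^2)$ with respect to $\mathcal N(0,\sigma^2I)$. Applying this to the law of $\xi$ given $\mathcal D$ yields

$$I(\xi;\mathcal D)\ge\sum_e\frac{\beta_e^2\operatorname{Gain}_e}{2(1-t^2)}=\frac\delta2\sum_e\frac{q_{1e}\operatorname{Gain}_e}{(1-q_{1e})^2}.$$

On the other hand, the chain rule and data processing give

$$I(\xi;\mathcal D)=I(\xi;B,\Pi\mid A)\le I(A^+;B,\Pi)\le I(A^+;B)+I(O;\Pi).$$

The pair $(A^+,B)$ has sharing matrix $(1+\delta)M$, so Lemma 1 completes the proof. $\square$

**Lemma 3: Upper Bound for the Alignment.** Every estimator based on $(A,B)$ has $\operatorname{Align}_v\le C/d_v$.

*Proof.* Add a loop at $v$ with data $(A_*,B_*)$ and correlation $\delta>0$, small enough that $\lambda+2\delta^2<1$. Let $P',Q',L'$ refer to the enlarged graph. Put $f=\langle\widetilde O_vA_*\widetilde O_v^\top,B_*\rangle$. Since $\widetilde O_v$ does not use the new loop,

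$$\mathbb E_{P'}f=\delta\,\mathbb E\langle\widetilde O_v,O_v\rangle^2,\qquad \mathbb E_{Q'}f^2=\|\widetilde O_v\|^4=d_v^2 .$$

By Cauchy–Schwarz, $\mathbb E_{P'}f\le d_v(\mathbb E_{Q'}L'^2)^{1/2}$. Lemma 1 bounds the last factor by a constant. $\square$

**Proof of Theorem 1(a).** Combine Lemmas 1–3. The gains of the posterior mean are nonnegative and maximal on each edge, so the weighted bound of Lemma 2 also bounds the unweighted sum. $\square$

## B ANALYSIS OF ALGORITHM 1

**Assumptions.** In this section $\lambda>1$, $d\le d_v\le\Gamma d$, and $k$ is as in Algorithm 1. The quantities $R_e$ and $\|T_v\|$ do not depend on the frames, so we take $B=B^0$ when computing their moments.

**Definitions.** Draw each trace in a product of traces as a circle with one *slot* for each matrix factor. Between adjacent slots lies a *corner*, which carries a summation index. A corner is *protected* if it lies inside a reduced product or on the circle of a reduced trace.

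A *diagram* is a perfect matching of the slots by *chords*, each marked parallel or reversed. A parallel chord glues the left ends of its two slots together and the right ends together. A reversed chord glues left to right. The diagram is *compatible* with the darts on the slots if parallel chords join equal darts and reversed chords join opposite darts. The gluing partitions the corners into cycles, called *faces*. The degree of a face is its number of corners. Faces of degree one and two are *monogons* and *bigons*.

**Lemma 4: Expansion.** Consider a product of reduced traces and of traces formed from reduced products and single normalized matrices. Its expectation is the sum, over compatible diagrams with no monogon at a protected corner, of

$$\prod_{\text{chords}}(\text{entrywise covariance of the two unnormalized matrices})\ \prod_{\text{faces }f}d_{v(f)}^{\,1-\deg(f)/2}, \tag{6}$$

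where $v(f)$ is the common vertex of the corners of $f$.

*Proof.* For ordinary products this is Wick's formula, with no restriction on monogons. Each face has one free index, which contributes $d_{v(f)}$. The normalization contributes $d_{v(f)}^{-1/2}$ for each of its corners.

A monogon is exactly a backtrack whose two slots are matched with each other. The term indexed by $J$ in (3) therefore sums the diagrams that have monogons at the corners of $J$. Inclusion–exclusion removes every diagram with a protected monogon. $\square$

**Lemma 5: First Moments.** Let $\theta$ be the vectorization of $O_v/\sqrt{d_v}$. Then

$$\mathbb E\langle R_e,\zeta_e\rangle\ge\tau_eN_e,\qquad \mathbb E\langle R_e,A_e\rangle\ge\rho_eN_e,\qquad \mathbb E\,\theta^\top T_v\theta\ge(M^k)_{vv}.$$

*Proof.* All covariances are nonnegative, so any one diagram gives a lower bound.

For $X\in\{\zeta_e,A_e\}$, write $\langle U_w(A),X\rangle=N_e^{1/4}\operatorname{tr}(U_w(A)\widehat X^\top)$. Match this circle slot by slot with the circle of $t_{w\bar e}(B)$. All faces are bigons, so (6) equals $\rho_w\tau_e$ or $\rho_w\rho_e$, respectively. Summing over $w$ in (4) gives the first two claims.

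For the third, $\theta^\top T_v\theta=d_v^{-1}\sum_w\rho_w\operatorname{tr}(U_w(B^0)U_w(A)^\top)$. Match the two slots of each dart of $w$. This creates two monogons, both at unprotected corners, and otherwise only bigons. Its weight is $\rho_wd_v$. $\square$

**Diagrams for the Second Moment.** We next bound

$$\Sigma=\mathbb E\Big\|\sum_w\rho_w\,t_{w\bar e}(B)U_w(A)\Big\|^2=\sum_{w,w'}\rho_w\rho_{w'}\,\mathbb E\Big[\operatorname{tr}\big(U_w(A)U_{w'}(A)^\top\big)\,t_{w\bar e}(B)\,t_{w'\bar e}(B)\Big]. \tag{7}$$

There are three circles. Order the $2k$ *positions* as $w_1,\dots,w_k,w'_1,\dots,w'_k$. Each position has one $A$-slot and one $B$-slot. Two *extra* slots carry the fixed dart $\bar e$. Six corners are *ends*: the two junctions on the $A$-circle and the four corners beside the extra slots. Only the two junctions are unprotected.

From now on, diagrams have no protected monogon and are compatible with at least one pair $(w,w')$. A position, or its chord, is *straight* if its two slots are matched with each other. For a diagram $\pi$, define:

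- $n$, the number of positions that are not straight;
- $m$, the number of corners that do not lie in bigons;
- $\omega=\#\text{chords}-\#\text{faces}=\sum_f(\deg(f)/2-1)$;
- $W(\pi)$, the sum over compatible $(w,w')$ of $\rho_w\rho_{w'}$ times the chord covariances.

There are at most two monogons, and $\deg(f)\le6(\deg(f)/2-1)$ when $\deg(f)\ge3$. Hence

$$\omega\ge-1,\qquad m\le6\omega+8,\qquad \Sigma\le\Gamma\sum_\pi d^{-\omega}W(\pi). \tag{8}$$

**Lemma 6: Number of Diagrams.** At most $\big(2(4k+2)^2\big)^{6\omega+14}$ diagrams have a given value of $\omega$.

*Proof.* Suppose the corner between slots $i$ and $i+1$ lies in a bigon, and $i$ is matched with $j$. If this chord is parallel, then $i+1$ is matched with $j+1$ by a parallel chord. If it is reversed, then $i+1$ is matched with $j-1$ by a reversed chord.

A diagram is therefore determined by listing the ends and the corners outside bigons, each with the partner and mark of the next slot. The list has at most $m+6\le6\omega+14$ entries, and there are $4k+2$ slots. $\square$

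**Lemma 7: Weight of a Diagram.** Let $\phi$ be the positive unit eigenvector of $M$, and let $C_0=\max\phi/\min\phi$. Then

$$W(\pi)\le C_0^{\,2m+20}\lambda^{2k-n/2}.$$

*Proof.* Call a position *forced* if one of its slots is matched with an extra slot or with a slot of an earlier position. Otherwise call it *free*. The dart at a forced position is determined by the earlier darts. We use three facts.

First, at least $n/2$ positions are forced. The $2n$ slots of the non-straight positions lie on at least $n$ chords. Each such chord forces a position, and each position is forced by at most two chords.

Second, each term of $W(\pi)$ is at most $\prod_{p\text{ free}}\rho_{a_p}^2$, where $a_p$ is the dart at $p$. A free position $p$ has one factor $\rho_{a_p}$ in $\rho_w\rho_{w'}$. If its $A$-slot is matched with a $B$-slot, that chord supplies a second factor. Otherwise its $A$-slot is matched with the $A$-slot of a later position. That position is forced and carries the same edge, so its coefficient supplies the second factor. No factor is used twice, and all remaining factors are at most one.

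Third, the free positions form at most $2m+20$ runs, each within one walk. Consider the four sequences formed by the $A$-slots and the $B$-slots of $w$ and of $w'$. Cut them at each corner that lies outside the bigons or shares a bigon with an end. This leaves at most $m+10$ intervals. On an interval with more than one slot, the rule in Lemma 6 shows that the partner of position $p$ has position $\pm p+\text{const}$. Whether the partner is earlier thus changes at most once per interval, which proves the claim.

Now sum over the darts in the order of their positions. A forced position has at most one choice. A run of $\ell$ free positions starts at a vertex $x$ fixed by the earlier choices, and contributes at most $(M^\ell\mathbf 1)_x\le C_0\lambda^\ell$. The bound follows because $\lambda>1$. $\square$

**Lemma 8: Spherical Diagrams.** Suppose each walk has a straight position. Then $\omega\ge1$. Such a diagram with $\omega=1$ is determined by a triple $(j_0,j_1,s)\in\mathbb N\times\mathbb N\times\mathbb Z$, where $0\in\mathbb N$, and it has $n=2(j_0+j_1+|s|)$. Its two extra slots are matched with each other only if $s=0$.

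*Proof.* Fill each circle with a disc, thicken each chord to a band according to its mark, and glue a disc into each face. The straight chords make this closed surface connected. Its Euler characteristic is $3-\omega$. Hence $\omega\ge1$, and if $\omega=1$ the surface is a sphere.

Fix one straight chord in each walk. These two bands and the three discs together form a disc. Its complement is a disc in which the other chords do not cross. A straight band joins the two corners before its position, in the order of the walk, and also the two corners after it. The remaining slots therefore appear along the boundary in six groups, in the cyclic order

$$\mathsf a_1,\ \mathsf a_1',\ \mathsf b',\ \mathsf a_0',\ \mathsf a_0,\ \mathsf b .$$

Here $\mathsf a_0$ and $\mathsf a_1$ are the $A$-slots of $w$ before and after the chosen position, and $\mathsf b$ is the rest of the circle of $w\bar e$. Primes refer to $w'$.

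No chord stays within one group, since an innermost such chord would bound a protected monogon. The chords between $\mathsf a_i$ and $\mathsf b$ are therefore nested around the place where these groups meet, and they are straight. The same holds for $\mathsf a_i'$ and $\mathsf b'$. Every remaining straight chord is of one of these kinds. Delete them all, and keep the same names for what is left of the groups. Then

$$|\mathsf b|=|\mathsf a_0|+|\mathsf a_1|+1,\qquad |\mathsf b'|=|\mathsf a_0'|+|\mathsf a_1'|+1. \tag{9}$$

If no chord joined $\mathsf b$ to $\mathsf b'$, we would have $|\mathsf b|\le|\mathsf a'_0|+|\mathsf a'_1|<|\mathsf b'|$ and likewise $|\mathsf b'|<|\mathsf b|$. So some chord joins them, and it separates $\mathsf a_0\cup\mathsf a'_0$ from $\mathsf a_1\cup\mathsf a_1'$.

The only possible chord types are now $\mathsf a_i\mathsf a_i'$, $\mathsf a_i'\mathsf b$, $\mathsf a_i\mathsf b'$ and $\mathsf b\mathsf b'$. Let their numbers be $j_i$, $x_i$, $y_i$ and $z$, so that $|\mathsf a_i|=j_i+y_i$ and $|\mathsf a_i'|=j_i+x_i$. Chords of types $\mathsf a_i'\mathsf b$ and $\mathsf a_i\mathsf b'$ would cross, so $x_iy_i=0$. Equation (9) gives

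$$x_0+x_1=y_0+y_1,\qquad z=j_0+j_1+1 .$$

Thus either $x_1=y_0=s\ge0$ and $x_0=y_1=0$, or $x_0=y_1=-s>0$ and $x_1=y_0=0$. These numbers determine the noncrossing matching, and the embedding determines the marks. Also $n=\sum_i(|\mathsf a_i|+|\mathsf a_i'|)=2(j_0+j_1+|s|)$.

Finally, number the slots of $\mathsf b$ and $\mathsf b'$ from the side of $\mathsf a_1$ and $\mathsf a_1'$. The extra slots have numbers $j_1+y_1+1$ and $j_1+x_1+1$. The chords of type $\mathsf b\mathsf b'$ join number $x_1+i$ to number $y_1+i$. Matching the extra slots therefore requires $x_1=y_1$, which gives $s=0$. $\square$

**Lemma 9: Second Moments.** There are constants $\kappa\ge1$ and $c>0$ such that

$$\mathbb E\|R_e\|^2\le(\kappa+o(1))N_e,\qquad \mathbb E\|T_v\|^2\le(c^{-1}+o(1))\,(M^k)_{vv}^2 .$$

If $G$ has one vertex, the values in Theorem 1(b) are valid.

*Proof.* Split the sum in (8) into three parts, and recall that $k=O(\log d)$ and $\lambda^{k/2}\ge d^3$.

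By Lemmas 6 and 7, the diagrams with $\omega\ge2$ contribute at most

$$\lambda^{2k}\sum_{\omega\ge2}(Ck)^{12\omega+28}d^{-\omega}=o(\lambda^{2k}/d).$$

The diagrams with $\omega\le1$ in which some walk has no straight position have $n\ge k$. They contribute $O(k^{40}d\,\lambda^{2k-k/2})=o(\lambda^{2k}/d)$.

The remaining diagrams are those of Lemma 8 with $\omega=1$, and they have $m\le14$. Therefore

$$\Sigma\le\big(\Gamma C_0^{48}\kappa_0+o(1)\big)\frac{\lambda^{2k}}d,\qquad \kappa_0=\sum_{j_0,j_1\ge0}\ \sum_{s\in\mathbb Z}\lambda^{-j_0-j_1-|s|}=\frac{\lambda^2(\lambda+1)}{(\lambda-1)^3}. \tag{10}$$

For even $\ell$, the spectral theorem gives $(M^\ell)_{uu}\ge\phi_u^2\lambda^\ell$. For odd $k$ it follows that $(M^k)_{uv}\ge\phi_u^2M_{uv}\lambda^{k-1}$. Since $\mathbb E\|R_e\|^2=N_e^{3/2}\Sigma/(M^k)_{uv}^2$ and $N_e^{1/2}\le\Gamma d$, the first bound follows.

For the second bound, take $k$ even and let $e$ in (7) be a new loop at $v$. It carries an independent standard Gaussian matrix and is not used by the walks. Lemmas 6–8 still apply. Averaging over the new matrix gives $\Sigma=\mathbb E\|T_v\|^2/d_v$. The extra slots can now be matched only with each other, so only $s=0$ occurs. Thus (10) holds with $(1-1/\lambda)^{-2}$ in place of $\kappa_0$, and $(M^k)_{vv}\ge\phi_v^2\lambda^k$ finishes the bound.

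With one vertex, $\Gamma=C_0=1$ and $M^k=\lambda^k$, which gives the stated values. $\square$

**Proof of Theorem 1(b).** Put $\gamma=\tau_e/(\kappa-\rho_e^2)$. Since $\zeta$ is independent of $A$, Lemmas 5 and 9 give

$$\operatorname{Gain}_e=2\gamma\,\mathbb E\langle\zeta_e,R_e\rangle-\gamma^2\,\mathbb E\|R_e-\rho_eA_e\|^2\ge\big(2\gamma\tau_e-\gamma^2(\kappa-\rho_e^2)-o(1)\big)N_e ,$$

which is the claimed gain.

Given $T_v$ and $O_v$, the column drawn in step 3 has expected squared cosine $Y=\|T_v^\top\theta\|^2/\|T_v\|^2$ with $\theta$. The value of $Y$ does not depend on the frames. Since $\theta^\top T_v\theta\le\|T_v\|\sqrt Y$, Cauchy–Schwarz and the same two lemmas give

$$\operatorname{Align}_v=\mathbb EY\ge\frac{(\mathbb E\,\theta^\top T_v\theta)^2}{\mathbb E\|T_v\|^2}\ge c-o(1).\qquad\square$$

## C ANALYSIS OF TIED WEIGHTS

**Definitions.** For a family $X$ of $H$ square matrices, put

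$$\nu(X)=\big\|[X_1\cdots X_H]\big\|_{\rm op}+\big\|[X_1^\top\cdots X_H^\top]\big\|_{\rm op}.$$

For orthogonal $O',O''$, changing one factor at a time gives

$$\|O'\cdot X-O''\cdot X\|\le\nu(X)\,\|O'-O''\|. \tag{11}$$

For standard Gaussian $X$, the usual bound on Gaussian operator norms gives $\mathbb E\nu(X)\le2(\sqrt H+1)\sqrt d$. The function $\nu$ is 2-Lipschitz, so it has Gaussian tails about its mean.

**Lemma 10: Spurious Alignment.** Let $F=\max_{O'}\langle O'\cdot A,B\rangle$ over orthogonal $O'$. If $\lambda<1$, then $\mathbb E_PF\le2(\sqrt H+1)d^2+O(d)$.

*Proof.* Under $Q$, condition on $A$. By (11) and the Sudakov–Fernique inequality, the conditional mean of $F$ is at most

$$\nu(A)\,\mathbb E\max_{O'}\langle\Xi,O'\rangle\le\nu(A)\,d^{3/2},$$

where $\Xi$ is a standard Gaussian $d\times d$ matrix. Thus $\mathbb E_QF\le2(\sqrt H+1)d^2$.

The Gaussian Poincaré inequality gives $\operatorname{Var}_QF\le\mathbb E(\|A\|^2+\|B\|^2)=2Hd^2$. By Cauchy–Schwarz and Lemma 1, $\mathbb E_PF-\mathbb E_QF\le(\mathbb E_QL^2\operatorname{Var}_QF)^{1/2}=O(d)$. $\square$

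**Proof of Theorem 2(a).** Let $\mu^0=(\sqrt{q_1}A,\sqrt{q_2}B)$ be the pair of separate estimates, and let $\mu$ be the pair of posterior means given $(A,B)$. Theorem 1(a), applied to both tasks, gives $\mathbb E\|\mu-\mu^0\|^2\le C$.

For a tied pair $\widetilde S=(\widetilde S^1,O'\cdot\widetilde S^1)$,

$$\|\widetilde S-\mu^0\|^2\ge\tfrac12\big\|\sqrt{q_1}\,O'\cdot A-\sqrt{q_2}\,B\big\|^2\ge\tfrac12\big(q_1\|A\|^2+q_2\|B\|^2\big)-\sqrt{q_1q_2}\,F .$$

Lemma 10 and $\sqrt{q_1q_2}\le(q_1+q_2)/2$ give

$$\mathbb E\|\widetilde S-\mu^0\|^2\ge\tfrac12(q_1+q_2)(H-2\sqrt H-2)\,d^2-O(d). \tag{12}$$

The coefficient of $d^2$ is positive for $H\ge8$. The excess error over separate learning equals $\mathbb E\|\widetilde S-\mu\|^2-\mathbb E\|\mu-\mu^0\|^2$. By the triangle inequality in $L^2$, it also satisfies the bound (12). $\square$

**Proof of Theorem 2(b).** Here $S^1=S^2$. With known frames, the posterior mean of $S^1$ is $\alpha_1A+\alpha_2B^0$, where

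$$\alpha_1=\frac{\sqrt{q_1}(1-q_2)}{1-q_1q_2}\le\sqrt{q_1},\qquad \alpha_2=\frac{\sqrt{q_2}(1-q_1)}{1-q_1q_2}\le\sqrt{q_2}.$$

Let $O'$ be an orthogonal matrix nearest to the output $\widetilde O$ of Algorithm 1. By Theorem 1(b),

$$\mathbb E\min_\pm\|O'\pm O\|^2\le4\,\mathbb E\min_\pm\|\widetilde O\pm O\|^2\le8d\,(1-\operatorname{Align})\le(16/\lambda+o(1))\,d .$$

Take $\widetilde S^1=\alpha_1A+\alpha_2\,O'^\top\!\cdot B$ and $\widetilde S^2=O'\cdot\widetilde S^1$. The excess error over the known-frame posterior means is

$$\alpha_2^2\,\mathbb E\|O'^\top\!\cdot B-O^\top\!\cdot B\|^2+\alpha_1^2\,\mathbb E\|O'\cdot A-O\cdot A\|^2 .$$

The frames $O$ and $-O$ act identically. Outside an event of probability $o(1)$, both $\nu(A)^2$ and $\nu(B)^2$ are at most $(16H+o(1))d$. That event contributes $o(d^2)$, since $\nu$ has Gaussian tails and $\|O'\pm O\|^2\le4d$. By (11), the excess is at most $(256/\lambda+o(1))(q_1+q_2)Hd^2$. $\square$
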